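# Parametric Inference with Specialized Parameters

Claude

*Autonomous unpublished manuscript*

A hidden Markov model (HMM) explains an observed sequence by the sequence of hidden states most likely to have produced it. The explanation depends on the parameters, and polytope propagation [Pachter and Sturmfels, 2004a] finds it for all parameter values at once. Since realistic models have many parameters, [Mihaescu, 2005, Section 5.4] proposes to leave only $h$ of them free and to *specialize* the others to fixed real values. The polytopes then lie in dimension $h+1$. For an observation of length $n$, the first $h$ coordinates of a vertex are integers of size $O(n)$, so there are $O(n^h)$ vertices. The running times in Theorems 5.6 and 5.7 of that chapter rest on this count.

The count looks generous. When just one parameter is specialized, the theorem of [Andrews, 1963] on lattice polytopes lowers it to $O(n^{h(h+1)/(h+2)})$, which is $O(n^{2/3})$ for $h=1$. Does a saving in the exponent survive when two or more parameters are specialized? Can it be made to depend only on the number of parameters? We answer the first question for $h=1$ and the second for every $h$, for HMMs whose nonzero entries are monomials in the parameters.

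In Section 2 we show that the exponent $h$ cannot be lowered uniformly, even with two specialized parameters. For every $l\ge 4$ we construct an HMM with $l$ hidden states and two suitably specialized parameters, and observations with

$$\Omega\big(n^{h(1-1/(2l-5))}\big)$$

explanations. With three or more specialized parameters, the exponent approaches $h$ exponentially fast in $l$. These models have forbidden transitions and emissions.

In Section 3 we show that, for one free parameter, no fixed HMM attains the linear bound. Whatever the values of its $r$ specialized parameters, a model with $l$ hidden states has $O(n^{1-\varepsilon})$ explanations, where $\varepsilon=(r+1)^{-O(l^2\log l)}$. So for $h=1$ there is always a saving, and for $r\geq2$ it necessarily decays with the number of states. Section 4 gives the consequences for polytope propagation.

The closest earlier lower bounds concern sequence alignment. There [Fernández-Baca et al., 2002] and [Vinzant, 2009] match the $O(n^{2/3})$ bound of [Gusfield et al., 1994], using one piece of the input for each breakpoint. The analogous construction here is a Minkowski sum of segments. For $h=1$ it cannot exceed $O(n^{(r+1)/(r+2)})$ breakpoints, because $m$ distinct vectors in $\mathbb Z^{r+1}$ have total length $\Omega(m^{1+1/(r+1)})$. For $r=2$ this is $n^{3/4}$, which our model with five states already beats. The lower bounds for parametric shortest paths [Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019] use graphs whose width and weights grow with the instance, so they do not apply to a fixed model. As for upper bounds, [Kuo, 2006] proves that a Markov chain without observations has boundedly many explanations, and [Hrubeš and Yehudayoff, 2021] bound planar projections of Newton polytopes linearly in the monotone formula size. We know of no earlier sublinear bound for general HMMs with specialized parameters.

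## 1 Explanations in specialized models

Consider an HMM with $l$ hidden states, transition matrix $\theta$ and emission matrix $\theta'$. We take the initial distribution to be uniform and drop its factor $1/l$. Hidden states $\sigma$ and an observation $\tau$ of length $n$ then have probability

$$p_{\sigma,\tau}=\theta'_{\sigma_1\tau_1}\theta_{\sigma_1\sigma_2}\theta'_{\sigma_2\tau_2}\cdots\theta_{\sigma_{n-1}\sigma_n}\theta'_{\sigma_n\tau_n}.$$

The model has *$h$ free and $r$ specialized parameters* if each entry of $\theta$ and $\theta'$ is either $0$ or a monomial, possibly $1$, in $p_1,\dots,p_h,a_1,\dots,a_r$. The $a_i$ are fixed positive numbers, and the $p_i$ range over all positive numbers. This includes the case in which every entry is a separate parameter. As in [Pachter and Sturmfels, 2004b], rows are not required to sum to one, although Remark 2.6 makes our examples stochastic.

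Put $\lambda_i=-\ln p_i$ and $\alpha_i=-\ln a_i$. For an observation $\tau$ of nonzero probability,

$$g_\tau(\lambda_1,\dots,\lambda_h)=\min_\sigma\,(-\ln p_{\sigma,\tau})$$

is concave and piecewise linear. The *number of explanations* $N(\tau)$ is the number of its regions of linearity. Hidden sequences with the same specialized monomial are thus counted once, and $N(\tau)$ is the number of vertices on the upper half of the specialized Newton polytope of [Mihaescu, 2005]. Implied constants may depend on the model, but never on $n$ or $\tau$.

## 2 Models with many explanations

A fixed model has only finitely many weights. Any other number must be spelled out as an integer combination of them, at a cost in letters proportional to the coefficients. We will arrange for one expensive number to position many breakpoints at once.

### 2.1 Evaluating formulas with an HMM

A *formula* is built from the atoms $0$, $\lambda_i$ and $\pm\alpha_i$ by taking sums and minima of two terms. Its *size* is the number of occurrences of atoms. Its *depth* is the largest number of nested minima.

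For $l\ge4$ put $w=l-2$, and define a model $M_l$ as follows. The hidden states are the residues modulo $w$ and two more states $g_+$ and $g_-$. The transitions

$$b\to b+1\quad(b\in\mathbb Z/w),\qquad 0\to g_\pm,\qquad g_+\to3,\qquad g_-\to1$$

have entry $1$, and all others have entry $0$. The letters are a blank together with $\mathsf P_1,\dots,\mathsf P_h,\mathsf A_1,\dots,\mathsf A_r,\mathsf K,\mathsf G_+,\mathsf G_-$. The state $g_\pm$ emits only $\mathsf G_\pm$, with entry $1$. Each residue emits every letter with entry $1$, except that

$$\theta'_{0,\mathsf P_i}=p_i,\qquad \theta'_{0,\mathsf A_i}=a_i,\qquad \theta'_{0,\mathsf K}=0 .$$

**Lemma 2.1** *For every formula $\varphi$ of size $s$ and depth at most $l-3$, the model $M_l$ has an observation $\tau$ of length $O(s)$ such that $g_\tau-\varphi$ is constant. Appending blanks to $\tau$ does not change $g_\tau$.*

**Proof** After $t$ letters, let the *register* $R_b$ hold the least value of $-\ln p_{\sigma,\tau}$ over hidden sequences ending in the residue $b+t$. Blanks leave the registers unchanged. Suppose that $t\equiv-b \pmod w$. Then the letter $\mathsf P_i$, $\mathsf A_i$ or $\mathsf K$ in position $t$ adds $\lambda_i$, $\alpha_i$ or $\infty$ to $R_b$. The letter $\mathsf G_\pm$ in position $t+1$, always followed by a blank, replaces $R_{b\pm1}$ by $\min(R_{b\pm1},R_b)$. By waiting with blanks, we can perform any of these instructions using $O(1)$ letters.

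To subtract $\alpha_i$ from a register, we add it to all the others. Every instruction commutes with adding the same number to all registers, so this changes the final result only by a constant. To move a value into a neighboring register that holds $\infty$, we copy it there and add $\infty$ to the original.

Consider a row of at least $j+1$ consecutive registers among $R_0,\dots,R_{w-1}$. Suppose that exactly one of them is finite, with value $z$. We claim that, for $\varphi$ of size $s$ and depth at most $j$, some $O(s)$ instructions within the row leave exactly one of its registers finite, with value $z+\varphi$.

This is clear for atoms, and for a sum we run two programs in succession. For $\min(\varphi_1,\varphi_2)$, put $z$ in both end registers and $\infty$ between them. Evaluate $\varphi_1$ in the row without its right end, and move the result to the left end. Evaluate $\varphi_2$ in the row without its left end. Then bring the two results together and keep only their minimum. This proves the claim by induction.

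An initial blank sets all registers to $0$. We add $\infty$ to all but one, and apply the claim to the whole row. At the end, $g_\tau$ is the minimum of the registers. $\square$

### 2.2 Splitting breakpoints, with a small example

We now work with one variable $\lambda$. For a finite nonempty set $Q\subset\mathbb R$ and $s\ge0$, define the following function of $\lambda$:

$$G_Q(s)=\sum_{q\in Q}\big(\min(\lambda,q-s)+\min(\lambda,q+s)\big).$$

The number $s$ occurs $2|Q|$ times in this expression. If $Q$ is well spaced, one occurrence suffices.

**Lemma 2.2** *If distinct points of $Q$ are at least $2\eta$ apart and $0\le s\le\eta$, then*

$$G_Q(s)=\min\big(G_Q(0),\ G_Q(\eta)+\eta-s\big). \tag{2.1}$$

**Proof** Write $z_+=\max(z,0)$. The summand belonging to $q$ equals $2\min(\lambda,q)-(s-|\lambda-q|)_+$. At most one of the subtracted terms is nonzero, so $G_Q(s)=G_Q(0)-(s-\rho)_+$, where $\rho$ is the distance from $\lambda$ to $Q$. The right side of (2.1) is therefore

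$$G_Q(0)-\max\big(0,(\eta-\rho)_+-\eta+s\big)=G_Q(0)-(s-\rho)_+ . \qquad\square$$

For example, take $Q=\{2,4\}$ and $\eta=1$. For $0<s<1$, the function

$$\min\big(2\min(\lambda,2)+2\min(\lambda,4),\ \ \min(\lambda,1)+2\min(\lambda,3)+\min(\lambda,5)+1-s\big)$$

has the four breakpoints $2\pm s$ and $4\pm s$. If $\alpha_1=1$ and $\alpha_2=\sqrt2$, a shift such as $s=17-12\sqrt2$ costs 29 atoms, and we pay for it only once.

### 2.3 Iterating the construction

Let $r\ge2$, and specialize the parameters by setting $\alpha_i=2^{(i-1)/r}$. The group $\Gamma=\mathbb Z\alpha_1+\dots+\mathbb Z\alpha_r$ has the $\alpha_i$ as a basis. The *height* of $\sum x_i\alpha_i$ is $\max|x_i|$. An element of height at most $H$, where $H\geq1$, is a sum of at most $rH$ atoms. We need two standard estimates.

**Lemma 2.3** *Let $H$ be a positive integer. Every nonzero element of $\Gamma$ of height at most $H$ has absolute value at least $(2rH)^{1-r}$. For $0<\eta\le H$, the interval $[0,\eta]$ contains at least $\eta H^{r-1}/(3r)$ elements of height at most $H$.*

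**Proof** A nonzero element is an algebraic integer in $\mathbb Q(2^{1/r})$, so the product of its $r$ complex embeddings is a nonzero integer. Each embedding has absolute value at most $2rH$. This gives the first statement.

The $(H+1)^r$ elements with all coefficients in $[0,H]$ lie in $[0,2rH]$, which is covered by at most $3rH/\eta$ intervals of length $\eta$. Take an interval containing the most of these elements, and subtract the smallest one from each. $\square$

Define exponents by $\kappa_0=0$ and $\kappa_i=(r-1)\kappa_{i-1}+r$.

**Lemma 2.4** *Fix $j\ge1$. For every large integer $c$, there is a set $Q$ of $\Theta(c^{\kappa_j})$ positive numbers such that $\sum_{q\in Q}\min(\lambda,q)$ has a formula of depth at most $j$ and size $O(c^{\kappa_j+1})$.*

**Proof** For $1\le i\le j$ put $H_i=c^{\kappa_{i-1}+1}$, so that $H_i^{r-1}=c^{\kappa_i-1}$. Let $\eta_0=c$, and let $\eta_i\le1$ be the least positive element of $\Gamma$ of height at most $2H_i$. By Lemma 2.3, $\eta_i=\Omega(c^{1-\kappa_i})$ for $0\le i\le j$.

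List the elements of height at most $H_i$ in $[0,\eta_{i-1}]$ as $z_0<z_1<\dots<z_M$. Lemma 2.3 gives $M=\Omega(c^{\kappa_i-\kappa_{i-1}})$, and consecutive elements differ by at least $\eta_i$. Let $S_i$ consist of the elements with odd index less than $M$, keeping only $c^{\kappa_i-\kappa_{i-1}}$ of them if there are more. Then

$$|S_i|=\Theta(c^{\kappa_i-\kappa_{i-1}}),\qquad S_i\subset[\eta_i,\ \eta_{i-1}-\eta_i],$$

and distinct points of $S_i$ are at least $2\eta_i$ apart. Define

$$Q_0=\{c\},\qquad Q_i=\{q\pm t:\ q\in Q_{i-1},\ t\in S_i\}.$$

By induction, the $2|Q_{i-1}||S_i|$ numbers $q\pm t$ are at least $2\eta_i$ apart, and each is at least $\eta_i$. Hence $|Q_i|=\Theta(c^{\kappa_i})$.

Write $G_i=G_{Q_i}$. We claim that if $0\le i<j$ and $s\in\Gamma\cap[0,\eta_i]$ has height at most $3H_{i+1}$, then $G_i(s)$ has a formula of depth at most $i+1$ and size $O(c^{\kappa_i+1})$.

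For $i=0$, the definition of $G_0(s)$ is such a formula. For $i\ge1$ and $z\in\{0,\eta_i\}$, regrouping the terms gives

$$G_i(z)=\sum_{t\in S_i}\big(G_{i-1}(t-z)+G_{i-1}(t+z)\big).$$

The numbers $t\pm z$ lie in $[0,\eta_{i-1}]$ and have height at most $3H_i$. By induction, $G_i(0)$ and $G_i(\eta_i)$ have formulas of depth at most $i$ and size $O(|S_i|c^{\kappa_{i-1}+1})=O(c^{\kappa_i+1})$. Identity (2.1) produces $G_i(s)$ from these with one more minimum and one copy of $\eta_i-s$. That number costs $O(H_{i+1})=O(c^{\kappa_i+1})$ atoms, which proves the claim.

Finally, $\sum_{q\in Q_j}\min(\lambda,q)=\sum_{t\in S_j}G_{j-1}(t)$, so we may take $Q=Q_j$. $\square$

Apply Lemma 2.4 with $j=l-3$, and add $h$ copies of the formula, one in each variable $\lambda_i$. The sum has $(|Q|+1)^h$ regions of linearity. Lemma 2.1 turns it into an observation of length $O(c^{\kappa_j+1})$. Given a large $n$, choose $c=\Theta(n^{1/(\kappa_j+1)})$ so that this length is at most $n/2$, and pad with blanks. We have proved the lower bound.

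**Theorem 2.5** *Let $h\ge1$, $r\ge2$ and $l\ge4$, and put*

$$\delta(l,r)=\Big(1+r\sum_{i=0}^{l-4}(r-1)^i\Big)^{-1}.$$

*The model $M_l$ has $l$ hidden states and $h+r+4$ letters. Each of its $h+r$ parameters occupies one emission entry, and all other entries are $0$ or $1$. Under the specialization $a_i=\exp(-2^{(i-1)/r})$, it has, for every $n$, an observation $\tau$ of length $n$ with*

$$N(\tau)=\Omega\big(n^{h(1-\delta(l,r))}\big).$$

*In particular $\delta(l,2)=1/(2l-5)$, and $\delta(l,r)\le(r-1)^{3-l}$.*

**Remark 2.6** All breakpoints are positive, so every region meets the set where all $p_i<1$. On that set we can make the model stochastic. Divide $\theta$ by $3$ and $\theta'$ by $h+r+4$. Give the missing transition mass to a new absorbing state, and the missing emission mass to a new letter, the only one that the new state emits. This letter does not occur in $\tau$, so the explanations are unchanged.

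## 3 A sublinear bound for one free parameter

Now take any model with one free and $r\ge1$ specialized parameters, and put $D=r+1$. The $\alpha_i$ are arbitrary real numbers. Two short paths can tie at only a few values of $\lambda$, so the difficulty lies in ties between paths that stay apart for a long time. Such paths occupy several states at once. This suggests a downward induction on the number of occupied states.

### 3.1 Geodesics and bundles

Given $\tau$, form a graph with $l$ vertices, one for each state, at each of the times $0,1,\dots,n+1$. For $2\le t\le n$, join state $b$ at time $t-1$ to state $b'$ at time $t$ by an edge of weight $-\ln(\theta_{bb'}\theta'_{b'\tau_t})$. Join one vertex at time $0$ to each state $b$ at time $1$ with weight $-\ln\theta'_{b\tau_1}$. Join all vertices at time $n$ to one vertex at time $n+1$ with weight $0$. Omit edges of infinite weight. Then $g_\tau$ is the weight of a shortest path from time $0$ to time $n+1$.

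Every edge weight has the form $x_0\lambda+x_1\alpha_1+\dots+x_r\alpha_r$, with integers $0\le x_i\le C$ for a constant $C$. The coefficient of $\lambda$ in a weight is its *slope*. Let $E_m$ be the set of roots of the equations

$$x_0\lambda+x_1\alpha_1+\dots+x_r\alpha_r=0,\qquad x_i\in\mathbb Z,\quad |x_i|\le Clm,\quad x_0\ne0 .$$

Thus $|E_m|=O(m^D)$. Choose one point in each component of $\mathbb R\setminus E_{n+1}$, and call the resulting finite ordered set $\Lambda$. From now on $\lambda\in\Lambda$, and intervals of parameters are intervals of $\Lambda$.

To break ties, give the $i$th edge the secondary weight $(l+1)^i$, and compare total weights lexicographically. Of two distinct edge multisets with multiplicities at most $l$, one is then always strictly *lighter*.

A *window* is a time interval $I=[s,t]$, of length $|I|=t-s$. A *layer* is a window of length one. A path *across* $I$ runs from time $s$ to time $t$. It is a *geodesic* at $\lambda$ if it is the lightest path between its end vertices. We use two facts throughout.

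(i) Let $P$ and $P'$ each consist of at most $l$ paths across a window of length at most $m$. If $P$ is the lighter at $\lambda$ and $P'$ is the lighter at $\lambda'>\lambda$, then $P$ has strictly larger total slope, and a point of $E_m$ lies between $\lambda$ and $\lambda'$.

(ii) Subpaths of geodesics are geodesics. Two geodesics at the same $\lambda$ that meet at two times coincide between those times. A given path is a geodesic on an interval of parameters.

Both follow from the linearity of the weights and the uniqueness of geodesics. The last assertion is the usual alternation-free property of parametric shortest paths; see [Gajjar and Radhakrishnan, 2019, Proposition 5].

A *bundle* across $I$ is a nonempty set of paths across $I$ that are all geodesics at some common $\lambda$, called a *witness*. A class of bundles is *hereditary* if it is closed under restriction to smaller windows. For $0<\varepsilon\le1$, it is *$\varepsilon$-sparse* if it has $O(L^{1-\varepsilon})$ members across each window of length $L\ge1$.

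Let $\mathcal W_j$ be the hereditary class of bundles that occupy at least $j$ vertices at every time of their window. The class $\mathcal W_{l+1}$ is empty, and our goal is to prove that $\mathcal W_1$, the class of all bundles, is sparse.

Both counting arguments below use the same subdivision of a window. Given $\varepsilon$ and a window of length $L\geq1$, put

$$m=\lceil L^{1/(2D)}\rceil,\qquad T=\lceil m^{\varepsilon/3}\rceil,$$

and let $d\geq0$ be least with $mT^d\ge L$. Then $d\le\lceil6D/\varepsilon\rceil$ is bounded. For $0\le i\le d$, cut the window from left to right into *blocks of level $i$*, each of length $mT^i$ except possibly a shorter last one. The blocks form a tree, whose leaves have level $0$. Write $\widehat B$ for the parent of $B$. There are at most $2L/(mT^i)$ blocks of level $i<d$, so

$$\Sigma:=\sum_{B\text{ not the root}}|\widehat B|^{1-\varepsilon}\le2dLTm^{-\varepsilon}.$$

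Consequently

$$L/m+L/T+T\Sigma+T|E_m|=O\big(L^{1-\varepsilon/(6D)}\big). \tag{3.1}$$

### 3.2 Bundles with an exceptional layer

Let $\mathcal C$ be a hereditary class. Define $\mathcal C*\mathcal C$ to consist of $\mathcal C$ and of all bundles across a window $[s,t]$ whose restrictions to $[s,u]$ and $[u+1,t]$ belong to $\mathcal C$ for some $u$. We call $[u,u+1]$ an *exceptional layer*. The class $\mathcal C*\mathcal C$ is again hereditary.

Summing over the positions of the exceptional layer would cost a factor $L$. We avoid this by pairing bundles whose exceptional layers are close, and using the integrality of slopes.

**Lemma 3.1** *If $\mathcal C$ is hereditary and $\varepsilon$-sparse, then $\mathcal C*\mathcal C$ is $\varepsilon/(6D)$-sparse.*

**Proof** Fix a window $I$ of length $L$ and its tree of blocks. For each member $X$ of $\mathcal C*\mathcal C$ across $I$, choose a witness and an exceptional layer. The blocks containing that layer form a chain $B_0\subseteq\dots\subseteq B_d=I$. Label the paths of $X$ by their pairs of end states. The *signature* of $X$ records the labels and the states of each labeled path at both ends of every $B_i$.

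There are $O(1)$ signatures, so it suffices to count a family $\mathcal F$ with one signature. Its members have distinct witnesses, and we order them accordingly. For a block $B$, let $\mathcal F_B$ be the ordered list of members whose chain includes $B$. If $B$ is not the root, its *flanks* are the parts of $\widehat B$ to its left and right.

Within $\mathcal F_B$, the part of a labeled path in $B$, or in a flank of $B$, is a geodesic between two fixed vertices. Facts (i) and (ii) give three properties, which persist when members are deleted.

(a) Members with the same restriction to $B$ are consecutive in $\mathcal F_B$. The same holds for each flank.

(b) Call two neighbors in $\mathcal F_B$ a *change* if they differ on a flank. Restrictions to flanks belong to $\mathcal C$, so by (a) there are $O(|\widehat B|^{1-\varepsilon})$ changes.

(c) Let $x_B(X)$ be the sum, over all labels, of the slope of the corresponding path within $B$. This integer has size $O(|B|)$ and is nonincreasing along $\mathcal F_B$. It strictly decreases whenever the restriction to $B$ changes.

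We first prune $\mathcal F$ so that the members of each list $\mathcal F_B$ have distinct restrictions to $B$. This already holds at the root. Suppose that it holds for $\widehat B$. Two neighbors in $\mathcal F_B$ that agree on $B$ must then form a change. Keeping one member for each restriction to $B$ therefore deletes $O(|\widehat B|^{1-\varepsilon})$ members. Working down the tree, we delete $O(\Sigma)$ in all. Now each $x_B$ is strictly decreasing along $\mathcal F_B$.

By a *pair* we mean two neighbors in the list of a leaf. Every member except the last in its leaf is the first member of exactly one pair. Hence there are $|\mathcal F|-O(L/m)$ pairs. In a leaf $B_0$, only $O(m/T)$ pairs have values of $x_{B_0}$ differing by more than $T$. Discard these $O(L/T)$ pairs.

Consider a remaining pair, with leaf $B_0$. Let $B$ be the highest block in its chain such that the two bundles agree on $B$ outside $B_0$. Their values of $x_B$ differ by the same amount as their values of $x_{B_0}$. So they are at most $T$ places apart in $\mathcal F_B$.

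If $B$ is not the root, the two bundles differ on a flank of $B$, and the pair spans a change in $\mathcal F_B$. A given change is spanned by at most $T$ such pairs, because the first member must be one of the $T$ members preceding it. This case accounts for $O(T\Sigma)$ pairs.

If $B$ is the root, recall that the two bundles differ on $B_0$. By (i), a point of $E_m$ lies between their witnesses. In the same way, each such point is spanned by at most $T$ of these pairs.

The original family thus had $O(L/m+L/T+T\Sigma+T|E_m|)$ members, and (3.1) applies. $\square$

### 3.3 Disjoint routings

Let $U$ and $V$ be sets of $j\le l$ vertices at the two ends of a window. A *routing* from $U$ to $V$ consists of $j$ paths, one starting at each vertex of $U$ and one ending at each vertex of $V$. The paths may meet. A routing is *optimal* at $\lambda$ if no routing from $U$ to $V$ is lighter.

Let $\mathcal R_j$ be the class of routings by $j$ vertex-disjoint paths that are optimal at some $\lambda$. Such a routing consists of geodesics, and its restrictions are optimal at the same $\lambda$. Thus $\mathcal R_j$ is a hereditary class of bundles. A disjoint routing is optimal on an interval of parameters, and by the tie-breaking rule it is the only optimal routing between its end sets there.

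**Lemma 3.2** *If $\mathcal W_{j+1}$ is $\varepsilon$-sparse, then $\mathcal R_j$ is $\varepsilon/(6D)^2$-sparse.*

**Proof** Put $\varepsilon'=\varepsilon/(6D)$. We first study a single time. Fix a window $[s,s']$ of length $L$, a time $t$ with $s<t<s'$, and end sets $U,V$. Let $\Lambda'$ be the set of parameters at which there is a disjoint optimal routing $R(\lambda)$ from $U$ to $V$.

*Claim.* As $\lambda$ increases through $\Lambda'$, the set of vertices occupied by $R(\lambda)$ at time $t$ changes $O(L^{1-\varepsilon'})$ times.

For a window $I$, let $A_I(\lambda)$ be the bundle of all geodesics across $I$ at $\lambda$. By (ii), each value of $A_I$ is taken on an interval. Call $I$ *narrow* at $\lambda$ if $A_I(\lambda)\notin\mathcal W_{j+1}$. Any window containing a narrow window is narrow. Call $I$ *steady* on an interval $J$ if $A_I$ is constant on $J$.

Take the tree of blocks of $[s,t]$. A *tail* is a window running from the left end of a block to the right end of its parent. In particular, every block other than a leaf is a tail. Cut $\Lambda$ at the points of $E_m$. For every tail $I$, also cut it at both ends of each interval on which $A_I$ takes a particular value in $\mathcal W_{j+1}$. This makes $O(|E_m|+\Sigma)=O(L^{1-\varepsilon'})$ cuts. On each resulting interval $J$, every leaf is steady, and every tail is either steady or narrow throughout $J$.

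Fix $J$. We show by induction on $i$ that each block $[b,e]$ of level $i$ contains a time $u$ with these two properties:

- the window $[u,e]$ is a concatenation of at most $i+1$ steady windows;
- either $u=b$, or $[u,e]$ is narrow throughout $J$.

For a steady block, take $u=b$. Any other block is narrow throughout $J$ and is not a leaf. Let $[b',e']$ be its last child for which the tail $[b',e]$ is narrow throughout $J$. Then $[e',e]$ is steady. Take the time $u$ supplied by induction for the child. If $u=b'$, then $[u,e]$ is narrow by our choice. Otherwise it contains the narrow window $[u,e']$. This completes the induction.

Apply this to the root $[s,t]$. Every geodesic across $[u,t]$ is a concatenation of at most $d+1$ paths from fixed bundles. Hence $A_{[u,t]}$ takes $O(1)$ values on $J$, and $O(1)$ further cuts of $J$ make $[u,t]$ steady.

Carry out the mirror image of this argument on $[t,s']$, and combine the two sets of cuts. We obtain $O(L^{1-\varepsilon'})$ intervals $J$. Each has steady windows $[u,t]$ and $[t,u']$, where the first is narrow unless $u=s$, and the second is narrow unless $u'=s'$.

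If $u>s$, choose a time $v\in[u,t]$ at which $A_{[u,t]}$ occupies at most $j$ vertices. For $\lambda\in J\cap\Lambda'$, the $j$ disjoint paths of $R(\lambda)$ restrict to members of $A_{[u,t]}$. They must therefore occupy exactly these vertices at time $v$. If $u=s$, take $v=s$, where they occupy $U$. Choose $v'\in[t,u']$ similarly.

For all $\lambda\in J\cap\Lambda'$, the restriction of $R(\lambda)$ to $[v,v']$ is now the optimal routing between two fixed sets. There are $O(1)$ possibilities for it, because it is assembled from the fixed bundles $A_{[u,t]}$ and $A_{[t,u']}$. These possibilities are optimal on disjoint intervals. So the restriction changes $O(1)$ times on $J\cap\Lambda'$, and the claim follows.

To prove the lemma, fix a window of length $L$ and one of the $O(1)$ choices of end sets, and put $m=\lceil L^{1/(2D)}\rceil$. For each member of $\mathcal R_j$ with these end sets, choose a parameter at which it is optimal. Order the members by these parameters.

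Two neighbors differ on the window, but occupy the same sets at its ends. If they also occupy the same set at its midpoint, rounded down, pass to a half on which they differ. Repeat until the window has length at most $m$ or the midpoint sets differ.

In the first case, (i) gives a point of $E_m$ between the two parameters. This happens for at most $|E_m|=O(L^{1/2})$ pairs of neighbors. In the second case, the claim shows that $O(|I|^{1-\varepsilon'})$ pairs stop at any given window $I$, since the parameter intervals between neighbors do not overlap. Summing over the windows of length greater than $m$ obtained by halving gives

$$O\Big(\sum_{i\geq0:\ 2^i<L/m}2^i(L/2^i)^{1-\varepsilon'}\Big)=O(Lm^{-\varepsilon'})=O\big(L^{1-\varepsilon'/(2D)}\big).$$

Both bounds are $O(L^{1-\varepsilon/(6D)^2})$. $\square$

### 3.4 Completing the induction

It remains to cut an arbitrary bundle into boundedly many pieces of the kinds that we can count.

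**Lemma 3.3** *By deleting layers, any member of $\mathcal W_j$ can be split into at most $l^4\,l!$ consecutive pieces, each belonging to $\mathcal R_j\cup\mathcal W_{j+1}$. Pieces of length zero are allowed.*

**Proof** Fix a witness $\lambda$. The bundle has at most $l^2$ paths. By (ii), the times at which two of them meet form an interval. Delete every layer in which two paths join or separate. This leaves at most $2\binom{l^2}{2}+1\le l^4$ stretches, on each of which the bundle consists of at least $j$ disjoint paths. A stretch with more than $j$ paths belongs to $\mathcal W_{j+1}$.

Consider a stretch with exactly $j$ paths, starting at time $s_0$. As long as possible, let $s_i$ be the first time at which the restriction to $[s_{i-1},s_i]$ is not an optimal routing at $\lambda$, and delete the layer $[s_i-1,s_i]$. The remaining pieces belong to $\mathcal R_j$. It suffices to show that $s_{j!}$ does not exist.

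Suppose that it does, and number the $j$ paths. On each $[s_{i-1},s_i]$ choose a lighter routing. It leads from path $k$ to path $\pi_i(k)$ for some permutation $\pi_i$. Two of the products $\pi_i\circ\dots\circ\pi_1$, for $0\le i\le j!$, are equal, say those with indices $i<i'$. Concatenating the lighter routings over $[s_i,s_{i'}]$ then gives $j$ paths, each with the same end vertices as the corresponding original path. Their total weight is smaller, which is impossible because the original paths are geodesics. $\square$

Put $\nu=\lceil\log_2(l^4\,l!)\rceil$, and suppose that $\mathcal W_{j+1}$ is $\varepsilon$-sparse. By Lemma 3.2, the hereditary class $\mathcal C_0=\mathcal R_j\cup\mathcal W_{j+1}$ is $\varepsilon/(6D)^2$-sparse. Define $\mathcal C_{i+1}=\mathcal C_i*\mathcal C_i$. Then $\mathcal C_i$ contains every bundle that splits into at most $2^i$ members of $\mathcal C_0$, so $\mathcal W_j\subseteq\mathcal C_\nu$ by Lemma 3.3. Applying Lemma 3.1 $\nu$ times shows that $\mathcal W_j$ is $\varepsilon/(6D)^{\nu+2}$-sparse.

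The empty class $\mathcal W_{l+1}$ is $1$-sparse, and $l$ steps bring us to $\mathcal W_1$. Each linear piece of $g_\tau$ contains a point of $\Lambda$, and different pieces give different geodesics across $[0,n+1]$. We obtain the upper bound.

**Theorem 3.4** *Consider a fixed HMM with $l$ hidden states, whose entries are zeros or monomials in one free parameter and $r\ge1$ specialized parameters. For any positive values of the specialized parameters, every observation $\tau$ of length $n$ and nonzero probability satisfies*

$$N(\tau)=O\big(n^{1-\varepsilon(l,r)}\big),\qquad \varepsilon(l,r)=(6r+6)^{-l\,(2+\lceil\log_2(l^4\,l!)\rceil)} .$$

*The implied constant depends only on $l$, $r$ and the degrees of the monomials.*

## 4 Complexity of polytope propagation

With one free parameter, polytope propagation stores a polygon for each state and position. This is the convex hull of the points (slope, intercept) given by the paths ending there. Its lower vertices come from distinct geodesics, so the sparsity of $\mathcal W_1$ bounds their number. Replacing each $\alpha_i$ by $-\alpha_i$ gives the same bound for the upper vertices. The algorithm performs $O(n)$ translations and convex hulls of two convex polygons, each in time linear in the number of vertices.

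In the other direction, the observations of Theorem 2.5 end in at least $n/2$ blanks. At each of those positions, the algorithm stores a polytope with at least $N(\tau)$ vertices. This proves the following.

**Theorem 4.1** *For a model as in Theorem 3.4, polytope propagation takes $O(n^{2-\varepsilon(l,r)})$ real arithmetic operations and comparisons. For the models and observations of Theorem 2.5, the polytopes that it computes have $\Omega(n^{1+h(1-\delta(l,r))})$ vertices in total.*

**Conclusions:** The exponent $h$ in the vertex bound for specialized models is the best that can be stated in terms of the numbers of parameters alone, as soon as two of them are specialized. In particular, a specialized model can have polynomially more explanations than any model with only $h+1$ parameters, although their polytopes lie in the same dimension. For one free parameter, every fixed HMM with monomial entries admits a smaller exponent. If $1-\gamma(l,r)$ is the worst-case growth exponent over models with $l\ge4$ states and $r\ge3$ specialized parameters, then

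$$r^{-O(l^2\log l)}\le\gamma(l,r)\le(r-1)^{3-l}.$$

We have not determined $\gamma(l,r)$, and for $r=2$ the gap between our bounds is much wider. We also leave open whether every fixed HMM has a saving when $h\ge2$, and whether the lower bound holds for models with no zero entries.
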